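# CUBE-ROOT COMPLEXITY OF BARRIER UPDATES WITH BOUNDED MEAN-SQUARE GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos conjectured that the centers followed by his infeasible interior-point method never exceed the starting point in the mean-square sense. Gu and Roos gave a counterexample. We determine what a bound of this kind is worth when it does hold. Consider a linear optimization problem with $n$ variables and a known bound on an optimal solution. Let $\kappa$ be the root mean square of the ratios between the new and the old center when the homotopy parameter is divided by four. We give a deterministic method that performs this update with $O(\min\{(n\kappa^2)^{1/3},\sqrt n\}\log^2 n)$ Newton systems and $O(n)$ further operations per system, without knowing $\kappa$. Bounded $\kappa$ thus gives the exponent $1/3$. A mean-square bound on only the primal, or only the dual, ratios gives $3/7$. For every $\kappa\ge1$, the first bound is optimal up to logarithmic factors among deterministic methods that access the constraint matrix only through Newton systems. Without a growth hypothesis our exponent remains $1/2$.

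**Key words.** linear optimization, infeasible interior-point method, barrier update, iteration complexity, oracle lower bound

**AMS subject classifications.** 90C05, 90C51, 68Q25

## 1. Introduction

Our subject is the pair of linear optimization (LO) problems

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$ and $n\ge2$. Products, quotients and scalar functions of vectors act componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. As in [1, 2], a number $\zeta>0$ is given such that some optimal solution satisfies

$$0\le x^*\le\zeta e,\qquad 0\le s^*\le\zeta e.\tag{1.1}$$

For $0<\nu\le1$ the system

$$\begin{aligned} Ax&=(1-\nu)b+\nu\zeta Ae,\\ A^Ty+s&=(1-\nu)c+\nu\zeta e,\\ xs&=\nu\zeta^2e,\qquad x,s>0,\end{aligned}\tag{1.2}$$

has a unique solution $(x(\nu),y(\nu),s(\nu))$; see [2, Lemma 3.1]. We call it the $\nu$-center. Roos [2] bounded the cost of following these centers in terms of

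$$\kappa(\zeta,\nu)=\frac{\sqrt{\|x(\nu)\|^2+\|s(\nu)\|^2}}{\zeta\sqrt{2n}}.$$

He conjectured that $\kappa(\zeta,\nu)\le1$, which would give his method $O(\sqrt n)$ iterations per constant-factor reduction of $\nu$. Gu and Roos [1] refuted this with a center that has one coordinate of order $n$.

Behind the conjecture lies the question of how the size of the next center governs the cost of reaching it. To pose this question for every update, put $\nu_k=4^{-k}$ and

$$g^k=\frac{x(\nu_{k+1})}{x(\nu_k)},\qquad h^k=\frac{s(\nu_{k+1})}{s(\nu_k)},\qquad \kappa_k=\sqrt{\frac{\|g^k\|^2+\|h^k\|^2}{2n}}.$$

Then $\kappa_0=\kappa(\zeta,1/4)$. For $k>0$, $\kappa_k$ is Roos's quantity with the previous center in the role of the starting point. A bound on these local quantities is a different hypothesis from a bound on $\max_\nu\kappa(\zeta,\nu)$.

We measure cost by the number of *Newton systems*

$$A\Delta x=r_b,\qquad A^T\Delta y+\Delta s=r_c,\qquad \lambda\Delta x+\Delta s=r,\tag{1.3}$$

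where $\lambda$ is a positive vector. Arithmetic is exact and includes square roots.

**Theorem 1.1.** *Assume (1.1). There is a deterministic algorithm that, for $k=0,1,\dots$ and $\nu=\nu_{k+1}$, computes a solution of the linear equations in (1.2) with*

$$x,s>0,\qquad x^Ts\le n\nu\zeta^2,\qquad x(\nu)/3\le x\le 3x(\nu).$$

*Update $k$ uses $O(T_k\log^2n)$ Newton systems and $O(n)$ further operations per system, where*

$$T_k=\min_{1\le p,q\le2}\big(\|g^k\|_p\,\|h^k\|_q\big)^{1/(2+1/p+1/q)}.\tag{1.4}$$

*The algorithm needs no information about $g^k$ and $h^k$.*

The gap and the residuals fall below $\epsilon$ after $\lceil\log_4(\max\{n\zeta^2,\|b-\zeta Ae\|,\|c-\zeta e\|\}/\epsilon)\rceil$ updates. We always have $\|g^k\|_1+\|h^k\|_1\le3n$ (Lemma 3.1), so (1.4) gives the bounds in Table 1.1.

| Hypothesis on update $k$ | Order of $T_k$, at most |
|---|---|
| none | $n^{1/2}$ |
| one of $g^k,h^k$ has Euclidean norm $O(\sqrt n)$ | $n^{3/7}$ |
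| both have $p$-norm $O(n^{1/p})$, $1\le p\le2$ | $n^{1/(p+1)}$ |
| $\kappa_k\le\kappa$ | $(n\kappa^2)^{1/3}$ |

*Table 1.1. Consequences of Theorem 1.1.*

Roos's inequality, imposed on each update, therefore yields more than the $\sqrt n$ he aimed for. The example of [1] with $\nu=1/4$ violates it on one side only, so the update to that center falls under the second row.

For the lower bound we take $b=0$, $c=0$ and $\zeta=1$, and write $L$ for the null space of $A$. A *query* submits $\lambda>0$ and $r$, and receives the unique $\Delta x\in L$ and $\Delta s\in L^\perp$ with $\lambda\Delta x+\Delta s=r$. For these data, a primal-dual Newton direction at any known point costs one query. We leave out $\Delta y$, which depends on the basis chosen for $L^\perp$. An algorithm learns about $A$ only through queries. Its scalings, right-hand sides, memory and other computations are unrestricted.

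**Theorem 1.2.** *There are absolute constants $C_0,C_1$ with the following property. Let $T\ge1$ be an integer, and let $n\ge C_0T^2\ln n$ be a multiple of four. For every deterministic algorithm making at most $T$ queries there is a matrix $A$ with $n$ columns such that*

$$\kappa_0^2\le\frac58+\frac{C_1T^3}{n},\qquad \|g^0\|_p^p+\|h^0\|_p^p\le C_1(n+T^{p+1})\quad(1\le p\le2),$$

*and the algorithm's output is not within a factor $3$ of $x(1/4)$ in every coordinate.*

Hence, for every $\kappa\ge1$, an update with $\kappa_0\le\kappa$ can require

$$\Omega\big(\min\{(n\kappa^2)^{1/3},\ \sqrt{n/\log n}\}\big)$$

queries. In particular, $\Omega(n^{1/3})$ queries can be needed even when $\kappa(\zeta,1/4)\le1$. Taking $n$ of order $T^2\log T$ also shows that, for every $p,q\in[1,2]$, the exponent in (1.4) cannot be lowered.

For general LO problems, the best bounds known to us are of order $\sqrt n$ Newton systems per constant-factor reduction [3], or $\sqrt m$ up to logarithmic factors [4]. Curvature bounds [5] can be smaller, but they depend on the whole path between two centers. The exponents $3/7$ and $1/3$ have been obtained from special structure: unit-capacity flows [6, 7], approximate undirected flows [8], and M-matrix problems [9] (see also [10]). Theorem 1.1 obtains them for arbitrary $A$ from a norm condition on the endpoints of the update. Todd and Ye [11] proved an $\Omega(n^{1/3})$ lower bound for a class of long-step methods. Theorem 1.2 places no restriction on the steps.

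The closest algorithmic work is that of Jiang, Kyng and Zöcklein [12]. They perform a long update by inverting a matrix and running $\widetilde O(n^2)$ steps of coordinate mirror descent in the variable $x-s$. We borrow their use of this variable and of mirror descent. Up to a constant factor, their regularizer is the case $T=2$ of our function $\psi$ below. We enlarge its quadratic region to width $T$ and treat the coordinates outside that region implicitly. The accounting for damped steps follows an idea of Monteiro and Svaiter [13].

The lower bound is a resisting-oracle argument in the sense of [14]. It ends with the device of Gu and Roos: construct the center first and the matrix afterwards.

## 2. Centering from an infeasible start

Let $\mathcal A$ be a set of the form $(\bar x+L)\times(\bar s+L^\perp)$. Any two of its points satisfy

$$(x-x')^T(s-s')=0.\tag{2.1}$$

For $\lambda>0$, finding $(X,S)\in\mathcal A$ with a prescribed value of $\lambda X+S$ is one Newton system. Suppose that $\mathcal A$ contains a positive pair $(\hat x,\hat s)$ with $\hat x\hat s=e$.

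Put $\varphi(t)=\sqrt{t^2+4}-2$. For a positive vector $d$, regarded as an estimate of $\hat x$, let $\hat z=\hat x/d-\hat sd$ and

$$E(d)=\sum_i\Big(\frac{\hat x_i}{d_i}+\frac{d_i}{\hat x_i}-2\Big)=\sum_i\varphi(\hat z_i),\qquad \Psi_T(d)=\sum_i\frac{T\hat z_i^2}{T+|\hat z_i|}.$$

Since $\varphi(t)\ge t^2/(4+|t|)$, we have

$$\Psi_T(d)\le T\,E(d)\qquad(T\ge4).\tag{2.2}$$

**Proposition 2.1.** *Let $T\ge4$ be a power of two. There is a procedure $\mathrm{Improve}(d,T)$ that solves $O(T\log(nT))$ Newton systems. If $\Psi_T(d)\le T^3$, it returns $d^+>0$ with $E(d^+)\le\Psi_T(d)/(4T)$.*

The substitution $x\to x/d$, $s\to sd$ preserves (2.1) and the form of the Newton systems. We may therefore describe and analyze the procedure for $d=e$.

For $z\in R^n$ let $x[z]$ and $s[z]$ be the positive vectors with difference $z$ and product $e$. Define

$$\psi(t)=T|t|-T^2\ln(1+|t|/T),\qquad \psi'(t)=\frac{Tt}{T+|t|},\qquad \psi''(t)=\frac{T^2}{(T+|t|)^2}.$$

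At a point $z$ write $x=x[z]$, $s=s[z]$ and $w=\psi''(z)$. Let $\chi_+$ and $\chi_-$ be the indicator vectors of $\{i:z_i>T\}$ and $\{i:z_i<-T\}$. Call the indices in these two sets *large*.

For $0<\eta\le1/4$, the *trial step* is the vector $\Delta$ for which, with $\pi=w\Delta/\eta$,

$$(X,S)=(x+\pi+\chi_+\Delta,\ \ s-\pi-\chi_-\Delta)\in\mathcal A.\tag{2.3}$$

As $\Delta_i$ varies, $(X_i,S_i)$ runs through a line of finite negative slope. Thus (2.3) is one Newton system. The length of the step is $N=(\sum_iw_i\Delta_i^2)^{1/2}$.

The procedure starts at $z=0$ and repeats the following two operations.

1. Compute trial steps for $\eta=1/4,1/8,\dots$ until $N\le T/8$. The accepted step is *full* if $\eta=1/4$, and *damped* otherwise.
2. Determine $z^+$ from $\psi'(z^+)=\psi'(z)+w\Delta$. Truncate its entries to $[-2T^2,2T^2]$ and continue from that point.

After $32T$ full steps it returns the componentwise geometric mean of the vectors $x[z]$ at which these steps were computed. It gives up if it rejects a trial with $\eta<1/(1216nT^2)$, or if it makes more than $2304T$ damped steps. The stated number of systems is therefore never exceeded.

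*Proof of Proposition 2.1.* Assume $\Psi_T(e)\le T^3$. Then $|\hat z_i|\le2T^2$ for all $i$. Put

$$E_i=-(x_i-\hat x_i)(s_i-\hat s_i)\ge0,$$

so that $\sum_iE_i=E(x)$. Applying (2.1) to $(X,S)$ and $(\hat x,\hat s)$ gives

$$\pi^T(z-\hat z)=-E(x)-\Big(\|\pi\|^2+\sum_{i\text{ large}}\Delta_i\pi_i\Big)+R,\tag{2.4}$$

where

$$R=\sum_{z_i>T}\Delta_i(s_i-\hat s_i)-\sum_{z_i<-T}\Delta_i(x_i-\hat x_i).$$

If $i$ is not large, then $w_i\ge1/4\ge\eta$. Consequently

$$\eta\Big(\|\pi\|^2+\sum_{i\text{ large}}\Delta_i\pi_i\Big)\ge N^2.\tag{2.5}$$

*The search for $\eta$ succeeds.* Let $D=\|z-\hat z\|\le4T^2\sqrt n$. Both $|x_i-\hat x_i|$ and $|s_i-\hat s_i|$ are at most $|z_i-\hat z_i|$, and $w_i^{-1/2}\le3T$. Hence $|R|\le3TND$. Using $|\pi^T(z-\hat z)|\le(\|\pi\|^2+D^2)/2$ in (2.4), together with (2.5), we get

$$N^2\le\eta(D^2+6TND).$$

So $N>T/8$ forces $\eta\ge1/(1216nT^2)$.

*Damped steps are long.* Let $\Delta,\pi,N$ belong to $\eta$, and let $\Delta',\pi',N'$ belong to $\eta/2$. By (2.1),

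$$\|\pi-\pi'\|^2+\sum_{i\text{ large}}(\pi_i-\pi_i')(\Delta_i-\Delta_i')=0.$$

Here $\pi-\pi'=w(\Delta-2\Delta')/\eta$. It follows that

$$\sum_{i\text{ not large}}w_i(\Delta_i-2\Delta_i')^2+\sum_{i\text{ large}}w_i(\Delta_i-2\Delta_i')(\Delta_i-\Delta_i')\le0.$$

In both sums the factor multiplying $w_i$ is at least $\Delta_i^2/2-4\Delta_i'^2$. Therefore $N^2\le8N'^2$, and every damped step has length greater than $T/24$.

*Accepted steps make progress.* Let $N\le T/8$ and $z_i>T$. Since $x_i\ge z_i$,

$$\alpha_i:=\frac{|\Delta_i|}{x_i}\le\frac{2\sqrt{w_i}\,|\Delta_i|}{T}\le\frac14.$$

With $\rho=x_i/\hat x_i$ we have $E_i=(\rho-1)^2/\rho$, which implies $|\rho-1|\le E_i+\sqrt{E_i}$. Thus

$$|\Delta_i(s_i-\hat s_i)|=\alpha_i|\rho-1|\le\tfrac12E_i+\alpha_i^2\le\tfrac12E_i+\tfrac14w_i\Delta_i^2.$$

Indices with $z_i<-T$ are treated symmetrically. Multiplying (2.4) by $\eta$ and using (2.5), we obtain

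$$(w\Delta)^T(z-\hat z)\le-\tfrac\eta2E(x)-\tfrac{15}{16}N^2.\tag{2.6}$$

Let $\psi^*$ be the convex conjugate of $\psi$. On $(-T,T)$ its second derivative is $T^2/(T-|u|)^2$. With $u=\psi'(z)$, consider the potential

$$V=\sum_i\big(\psi(\hat z_i)+\psi^*(u_i)-u_i\hat z_i\big)\ge0.$$

Initially $V=\sum_i\psi(\hat z_i)\le\Psi_T(e)$.

We have $T-|u_i|=T\sqrt{w_i}$, and hence $|w_i\Delta_i|\le(T-|u_i|)/8$. So $z^+$ is well defined. Between $u_i$ and $u_i+w_i\Delta_i$, the second derivative of $\psi^*$ is at most $(8/7)^2/w_i$. Taylor's theorem and (2.6) give

$$V^+-V\le(w\Delta)^T(z-\hat z)+\tfrac23N^2\le-\tfrac\eta2E(x)-\tfrac14N^2.$$

Truncation moves $u_i$ towards the minimizer $\psi'(\hat z_i)$ of its term, so it does not increase $V$.

A damped step lowers $V$ by at least $T^2/2304$. There are thus at most $2304T$ of them, and the procedure does not give up. A full step lowers $V$ by at least $E(x)/8$. The average of $E(x)$ over the full steps is therefore at most $\Psi_T(e)/(4T)$. Since $E(x)$ is a convex function of $\ln x$, the same bound holds at the geometric mean. ∎

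Repeated calls produce a center, together with a test that recognizes success.

**Corollary 2.2.** *Let $T\ge4$ be a power of two. There is a procedure $\mathrm{Center}(d,T)$ that solves $O(T\log(nT))$ Newton systems and succeeds whenever $\Psi_T(d)\le T^3$. Whenever it reports success, it returns $\tilde d>0$ and $a$ such that*

$$\big(\tilde d(e+a),\ (e-a)/\tilde d\big)\in\mathcal A,\qquad\|a\|\le\tfrac14,\qquad \tfrac12e\le\hat x/\tilde d\le2e.$$

*Proof.* Call Improve with parameters $T,T/2,\dots,4$, and then five more times with parameter $4$. Each call starts from the preceding output. Let $\tilde d$ be the last output, compute $a$ by one Newton system, and report success if $\|a\|\le1/4$.

Let $\hat z$ and $E$ refer to $\tilde d$. Relation (2.1) gives

$$\|a\|^2+E=a^T\hat z,\qquad \hat z_i^2=\varphi(\hat z_i)^2+4\varphi(\hat z_i).\tag{2.7}$$

If $\|a\|\le1/4$, then $E\le E/4+\sqrt E/2$. Hence $E\le4/9$, which implies the bounds on $\hat x/\tilde d$.

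Now suppose $\Psi_T(d)\le T^3$. The first call achieves $E\le T^2/4$. If $T\ge8$, then (2.2) gives $\Psi_{T/2}\le(T/2)^3$, so the hypothesis passes to the next call. The first call with parameter $4$ thus achieves $E\le4$. By (2.2), each further call divides the bound on $E$ by four. Finally $E\le1/256$, and (2.7) yields $\|a\|\le\|\hat z\|<1/4$. ∎

## 3. Barrier updates

For feasible central paths the next estimate is well known; see [15, 12]. We need it for the system (1.2).

**Lemma 3.1.** *Under (1.1), $\|g^k\|_1+\|h^k\|_1\le3n$ for every $k$.*

*Proof.* Scale so that $\zeta=1$. Put $U(\nu)=x(\nu)^Ts^*+s(\nu)^Tx^*$. Complementarity and (1.1) give $U(1)\le n$.

Let $(x,s)$ be the $\nu$-center and $(x',s')$ the $\theta\nu$-center, where $0<\theta<1$. The pair $\theta(x,s)+(1-\theta)(x^*,s^*)$ satisfies the same linear equations as $(x',s')$. Orthogonality gives

$$\theta(x'^Ts+s'^Tx)+(1-\theta)U(\theta\nu)=n\nu(\theta+\theta^2)+\theta(1-\theta)U(\nu).\tag{3.1}$$

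First take $\nu=1$. Since $e^T(x'+s')\ge2n\sqrt\theta$,

$$(1-\theta)U(\theta)\le n\theta(1-\sqrt\theta)^2+n\theta(1-\theta).$$

Hence $U(\theta)\le2n\theta$. Inserting this bound into (3.1) for general $\nu$ gives $x'^Ts+s'^Tx\le3n\nu$. Division by $\nu$ proves the lemma. ∎

*Proof of Theorem 1.1.* Fix $k$ and put $\mu=\nu_k\zeta^2$, $g=g^k$ and $h=h^k$. Inductively, we know $d>0$ such that $\sqrt\mu\,d$ is within a factor $2$ of $x(\nu_k)$. For $k=0$ we take $d=e$.

Let $\mathcal A$ consist of the pairs $(x,s)/\sqrt{\mu/4}$, where $(x,y,s)$ satisfies the linear equations in (1.2) for $\nu_{k+1}$. Its center satisfies

$$\hat x/d\le4g,\qquad \hat sd\le4h.\tag{3.2}$$

For $T=4,8,16,\dots$, run $\mathrm{Center}(\beta d,T)$ for all powers of two $\beta$ between $(36nT^2)^{-1}$ and $36nT^2$. Stop at the first success. Corollary 2.2 then supplies the next vector $d$. After multiplication by $\sqrt{\mu/4}$, it also supplies a solution with all the stated properties.

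It remains to bound $T$. Fix $p,q\in[1,2]$ and suppose that

$$T^{2+1/p+1/q}\ge128\,\|g\|_p\|h\|_q.$$

Then some power of two $\beta$ satisfies

$$4\|g\|_p/\beta\le\tfrac12T^{1+1/p},\qquad 4\beta\|h\|_q\le\tfrac12T^{1+1/q}.$$

For $r\in[1,2]$ we have $Tt^2/(T+|t|)\le T^{2-r}|t|^r$. Also, the difference of two positive numbers is at most the larger one in absolute value. By (3.2),

$$\Psi_T(\beta d)\le T^{2-p}\big(4\|g\|_p/\beta\big)^p+T^{2-q}\big(4\beta\|h\|_q\big)^q\le T^3.$$

This inequality puts the entries of $\hat x/(\beta d)$ in $[(3T^2)^{-1},3T^2]$. By (3.2) and Lemma 3.1, those of $\hat x/d$ lie in $[(12n)^{-1},12n]$. So $\beta$ is among the values tried.

The search therefore ends with $T=O(T_k)$, and $T_k=O(\sqrt n)$ by Lemma 3.1. Summing the costs over $\beta$ and $T$ gives $O(T_k\log^2n)$. ∎

## 4. A matching lower bound

In this section $b=0$, $c=0$ and $\zeta=1$, so that (1.1) holds with $x^*=s^*=0$. Let $H$ be the reflection that equals $I$ on $L$ and $-I$ on $L^\perp$. Suppose that

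$$Hw=z,\qquad w=e+\varphi(z).\tag{4.1}$$

Then $x[z]-e/2=(w+z)/2\in L$ and $s[z]-e/2=(w-z)/2\in L^\perp$. Hence

$$x(1/4)=x[z]/2,\qquad s(1/4)=s[z]/2.\tag{4.2}$$

Queries can also be expressed through $H$. For any $\tau>0$, the vector $u=\tau\Delta x+\Delta s$ is the unique solution of

$$u=\Theta Hu+\tilde r,\qquad \Theta=\mathrm{diag}\Big(\frac{\tau e-\lambda}{\tau e+\lambda}\Big),\qquad \tilde r=\frac{2\tau r}{\tau e+\lambda}.\tag{4.3}$$

Here $\|\Theta\|<1$, and the pair $(u,Hu)$ determines the answer.

We will fix $H$ two dimensions at a time. Each query creates a few new spikes in the eventual center, and many spikes remain free when the algorithm stops. The positions of the spikes are chosen by a standard matrix potential argument, as in [16].

**Lemma 4.1.** *Suppose that, $4K$ times in succession, we are shown at least $n/16$ vectors $y_i\in R^{2n}$ with $\sum_iy_iy_i^T\preceq2I$ and $\sum_i\|y_i\|^2\le16K$. Each family may depend on the earlier choices. One can choose a vector from each family so that the matrix with these columns has spectral norm at most*

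$$\varepsilon=\big(512K(1+\ln 2n)/n\big)^{1/2}.$$

*Proof.* Put $\rho=512K/n$. At least half of each family has $\|y_i\|^2\le\rho$. The average of $y_iy_i^T$ over these members is at most $64I/n$.

Let $B$ be the sum of $yy^T/\rho$ over the vectors chosen so far. For these members, the Golden–Thompson inequality gives

$$\mathrm{tr}\exp(B+y_iy_i^T/\rho)\le\mathrm{tr}\big[\exp(B)(I+2y_iy_i^T/\rho)\big].$$

Some choice therefore multiplies $\mathrm{tr}\exp B$ by at most $1+1/(4K)$. The initial trace is $2n$, so at the end $\|B\|\le1+\ln2n$. ∎

We now prove Theorem 1.2. Put $K=120T$, and choose $C_0$ so large that $\varepsilon\sqrt{2K}\le10^{-3}$.

*The initial data.* Pair each index $i\le n/2$ with $i'=i+n/2$, and put $e_i^\pm=(e_i\pm e_{i'})/\sqrt2$. Call combinations of the $e_i^+$ *even* and combinations of the $e_i^-$ *odd*. Even and odd vectors are orthogonal, and $\varphi$ maps odd vectors to even ones.

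The pairs $i\le n/4$ form the *base*, the pair $i=n/2$ is the *source*, and the other pairs form the *pool*. Choose $\gamma>0$ with $\varphi(\gamma)=1-2K^2/n$. Let $\omega$ equal $1+\varphi(\gamma)$ on the base coordinates and $1$ elsewhere. Then $n\le\|\omega\|^2\le5n/2$.

Let $z^0$ be the odd vector with entries $\pm\gamma$ on the base, $\pm\sigma$ on the source and zero on the pool, where

$$2\sigma^2=4K^2+K^4/\|\omega\|^2\le5K^2.$$

The identity $(1+\varphi(t))^2-t^2=1-2\varphi(t)$ gives $\|\omega\|^2-n\gamma^2/2=2K^2$. Therefore

$$\|z^0\|=\|\omega\|+K^2/\|\omega\|.\tag{4.4}$$

Put $a_0=\omega/\|\omega\|$ and $v_0=z^0/\|z^0\|$. We maintain an orthonormal system $a_0,v_0,a_1,v_1,\dots$ in which every $v_j$ is odd, and we commit to

$$Ha_j=v_j,\qquad Hv_j=a_j.$$

*Answering a query.* Suppose that $a_l,v_l$ have been constructed for $l<j$. Let $V$ be their span and $G=\sum_{l<j}(a_lv_l^T+v_la_l^T)$. Each step $l\ge1$ has marked a set $S_l$ of four pool pairs.

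Split the unmarked pool pairs into two halves according to the value of $\lambda_i\lambda_{i'}$, and choose $\tau^2$ between the halves. The sign of $\Theta_{ii}+\Theta_{i'i'}$ is that of $\tau^2-\lambda_i\lambda_{i'}$. So the quadratic form of $\Theta$ is nonnegative on the odd vectors of one half and nonpositive on those of the other.

Let $u^0=(I-\Theta G)^{-1}\tilde r$. If $u^0\in V$, answer with $(u^0,Gu^0)$ and construct nothing. Otherwise put $V'=V+\mathrm{span}(u^0)$ and define two kinds of orthogonal projector.

- For each half, project $V'+\Theta V'$ onto the odd vectors of that half. Let $\Pi$ be the projector onto the image.
- Let $W_j$ be the span of $V'$ and of the vectors $e_i^+$ of the source and of all marked pairs. Let $\Pi_j'$ be the projector onto $W_j$.

Each half has more than $n/16+1$ pairs, and the ranks of $\Pi$ and $\Pi_j'$ add up to at most $16K$. Thus the vectors $y_i=(\Pi e_i^-,\Pi_j'e_i^+)$ satisfy the hypotheses of Lemma 4.1. Use the lemma to choose distinct pairs $i_1,i_2$ from one half and $i_3,i_4$ from the other. These four pairs form $S_j$. Put

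$$\bar v_j=\alpha(\pm e_{i_1}^-\pm e_{i_2}^-)+\beta(\pm e_{i_3}^-\pm e_{i_4}^-).$$

Choose the signs so that, within each bracket, the product of the sign and $\Theta_{ii}-\Theta_{i'i'}$ is nonnegative for one pair and nonpositive for the other. Obtain $v_j$ from $\bar v_j$ by replacing each $e_i^-$ by $e_i^--\Pi e_i^-$.

The two halves contribute with opposite signs to $v_j^T\Theta v_j$. We can therefore choose $\alpha,\beta\ge0$ so that

$$\|v_j\|=1,\qquad v_j^T\Theta v_j=0.$$

The vector $v_j$ is odd, is supported on the pool, and vanishes on $S_1,\dots,S_{j-1}$. Both $v_j$ and $\Theta v_j$ are orthogonal to $V'$.

Since $v_j$ is an orthogonal projection of $\bar v_j$ and $\|v_j-\bar v_j\|\le\varepsilon\|\bar v_j\|$, we have

$$1\le\|\bar v_j\|^2=2(\alpha^2+\beta^2)\le1.02,\qquad 2\le\|\bar v_j\|_1\le3.$$

The choice of signs gives, for every real $t$,

$$|(\Theta\bar v_j)^T\varphi(t\bar v_j)|\le(\alpha^2+\beta^2)|t|\le0.51|t|.\tag{4.5}$$

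Let $u^\perp$ be the component of $u^0$ orthogonal to $V$. Put

$$\mu=\frac{\|u^\perp\|}{\sqrt{1-\|\Theta v_j\|^2}},\qquad a_j=\frac{u^\perp}{\mu}+\Theta v_j.\tag{4.6}$$

Then $a_j$ is a unit vector orthogonal to $V$ and to $v_j$. We answer with

$$u=u^0+\mu\Theta v_j,\qquad Hu=Gu^0+\mu v_j.$$

This pair satisfies (4.3), and it is correct for every $H$ that respects the commitments.

When the algorithm stops, $J\le T$ such steps have been made. We continue to construct $v_j$ for $J<j\le K$, using $\Theta=0$, $u^0=0$ and arbitrary halves. Here $V$ is the span of all vectors constructed so far. For these indices we introduce no $a_j$ and make no commitment.

*Constructing a center.* Fix a sign $\varsigma\in\{1,-1\}$. For $t_1,\dots,t_J\in[-10K,10K]$ and $t\in[0,K]$, put $t_j=\varsigma t$ for $j>J$, and define

$$z=z^0+\sum_{j=1}^Kt_jv_j,\qquad w=e+\varphi(z),\qquad f=w-\omega.$$

The vector $f$ vanishes on the base. Let $f_0$ be its restriction to the source and $f_j$ its restriction to $S_j$. Let $M$ be the sum of its entries over the pool. We seek parameters such that

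$$t_j=a_j^Tf\quad(1\le j\le J),\qquad M=M_0:=K^2-2\varphi(\sigma).\tag{4.7}$$

Note that $\|f_0\|\le3K$ and $0.96K^2\le M_0\le K^2$.

Put $\delta=\sum_jt_j(v_j-\bar v_j)$. The restriction of $z$ to the pool has norm at most $10K^{3/2}$. By Lemma 4.1 and the choice of $C_0$, for every $\mathcal L\subseteq\{1,\dots,K\}$,

$$\|\delta\|\le K/100,\qquad\Big\|\sum_{l\in\mathcal L}\Pi_l'f_l\Big\|\le K/100.\tag{4.8}$$

We claim that

$$t_j=\theta\,a_j^Tf\ \ (1\le j\le J)\ \text{ for some }\theta\in[0,1]\quad\Longrightarrow\quad|t_j|<7K\ \ (1\le j\le J).\tag{4.9}$$

To prove this, fix $0\le j\le J$. Let $F_j=f_0+\dots+f_j$, and let $P$ be the projector onto the span of $a_1,\dots,a_j$. Let $Y_j$ be the span of these vectors and of the vectors $e_i^+$ of the source and of $S_1,\dots,S_j$. Then $Y_j\subseteq W_l$ for $l>j$.

On the unmarked pool coordinates $z$ equals $\delta$, so the restriction of $f$ to them has norm at most $K/100$. Together with (4.8), this shows that

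$$\text{the projection of }f-F_j\text{ onto }Y_j\text{ has norm at most }K/50.\tag{4.10}$$

Only $v_1,\dots,v_j$ contribute to $z$ on $S_1,\dots,S_j$. They are orthonormal, and $\varphi$ does not increase absolute values. Hence

$$\|F_j\|^2\le9K^2+\sum_{l=1}^jt_l^2\le9K^2+\|Pf\|^2.$$

Put $F_j'=F_j-PF_j\in Y_j$. Since $F_j$ and $f-F_j$ have disjoint supports,

$$\|F_j'\|^2\le9K^2-2F_j'^T(f-F_j)+\|P(f-F_j)\|^2.$$

By (4.10), it follows that $\|F_j'\|\le3.06K$.

For $1\le j\le J$, write

$$a_j^Tf=a_j^TF_{j-1}'+a_j^Tf_j+a_j^T(f-F_j).$$

The first term is at most $3.06K$ in absolute value, and the last at most $0.02K$. For the middle term we use (4.6), with the $\Theta$ of step $j$. The vector $u^\perp/\mu$ lies in $W_j$ and has norm at most one, so it contributes at most $0.01K$. In the remaining product $(\Theta v_j)^Tf_j$, replacing $f_j$ by $\varphi(t_j\bar v_j)$ changes the value by at most $\|\delta\|\le0.01K$. Replacing $v_j$ by $\bar v_j$ then changes it by at most another $0.01K$. Now (4.5) gives

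$$|t_j|\le3.11K+0.51|t_j|,$$

which proves (4.9).

Next we estimate $M$. On the $8K$ marked coordinates we use $|z_i|-2\le\varphi(z_i)\le|z_i|$. On the rest of the pool we use $0\le\varphi(z_i)\le z_i^2/4$. By (4.8) and $K\ge120$,

$$2\sum_{j=1}^K|t_j|-0.15K^2\le M\le3\sum_{j=1}^K|t_j|+0.01K^2.$$

Since $J\le K/120$, it follows that

$$M<M_0\ \text{ if }t\le K/5,\qquad M>M_0\ \text{ if }t=K.\tag{4.11}$$

Define a continuous map of the parameter box into itself as follows. Replace $(t_1,\dots,t_J)$ by the radial retraction of $(a_1^Tf,\dots,a_J^Tf)$ onto $[-10K,10K]^J$. Replace $t$ by $t+M_0-M$, truncated to $[0,K]$. Brouwer's theorem gives a fixed point. By (4.9) the retraction is inactive there, and by (4.11) we have $K/5<t<K$. So (4.7) holds.

*Constructing the matrix.* For these parameters $e^Tf=K^2$ and $e^T\varphi(z)=n/2$. Hence

$$\|w\|^2-\|z\|^2=n-2e^T\varphi(z)=0.$$

We check the committed directions.

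- For $0\le j\le J$ we have $v_j^Tw=0=a_j^Tz$, because $w$ is even and $z$ is a combination of the $v_l$.
- For $1\le j\le J$ we have $a_j^Tw=a_j^Tf=t_j=v_j^Tz$.
- By (4.4), $a_0^Tw=\|\omega\|+K^2/\|\omega\|=v_0^Tz$.

Let $V$ now be the span of $a_0,v_0,\dots,a_J,v_J$. The committed part of $H$ maps the $V$-component of $w$ to that of $z$. Their components in $V^\perp$ therefore have equal norms. Define $H$ on $V^\perp$ as a reflection taking the first of these to the second, or as the identity if they coincide.

Then $H$ is symmetric and orthogonal, agrees with all answers, and satisfies (4.1). Let $L$ be its fixed subspace, and let $A$ be any matrix of full row rank with null space $L$. The center of this instance is given by (4.2).

*Checking the conclusions.* By (4.4), $\|z\|^2\le3n+100K^3$. Therefore

$$\kappa_0^2=\frac{\|z\|^2+2n}{8n}\le\frac58+\frac{13K^3}{n}.$$

Let $p\in[1,2]$. By Hölder's inequality, the marked coordinates contribute $O(K^{p+1})$ to $\|z\|_p^p$. The other coordinates contribute $O(n+K^2)$. The entries of $x[z]$ and $s[z]$ are at most $1+|z_i|$, so the stated bound on $g^0$ and $h^0$ follows.

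Finally, $\bar v_K$ has an entry of at least $1/\sqrt8$, at a coordinate $i$ that does not depend on $\varsigma$. At this coordinate,

$$\varsigma z_i\ge\frac{K}{5\sqrt8}-\frac K{100}>7T.$$

Thus $x_i(1/4)>7T/2$ for $\varsigma=1$, whereas $x_i(1/4)<1/(14T)$ for $\varsigma=-1$. The algorithm receives the same answers on both instances, and its output cannot be within a factor $3$ of both values. This proves Theorem 1.2. ∎

Theorem 1.2 concerns one barrier update and deterministic algorithms. It does not settle the complexity for randomized algorithms. Nor does it show that $n^{3/7}$ is necessary under the one-sided hypothesis of Table 1.1.
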